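# Fully monotone preference learning with arbitrary bounded models, from independently sampled pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

When you report that you prefer $a$ to $b$, no alternative should gain more from your report than $a$, and none should lose more than $b$. This property, *full monotonicity*, protects the winner's centered score, rank and softmax probability. Among generalizing models, even the protection of scores has so far required special embeddings. We show that the model class is not the obstacle.

We consider bounded scores, bounded Generalized Bradley-Terry comparisons, and $N$ pairs whose members are drawn independently from a known distribution $\mu$. Let $\mathcal H$ be any finite class containing the true scores. If $\mu$ is uniform, or more generally has bounded skew, we construct an algorithm that is fully monotone on all datasets and has mean squared error $O(\log N\log|\mathcal H|/N)$. By discretization, this covers every linear embedding and neural networks with bounded weights. For arbitrary $\mu$, a black-box reduction gives full monotonicity with error $O(\sqrt{\log N\log|\mathcal H|/N})$. We prove that this square root is unavoidable in the worst case, up to logarithms. Both algorithms are tuned to $\mu$ and $N$ and may output scores outside $\mathcal H$. The first one enumerates $\mathcal H$.

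## 1 Introduction

A preference learning algorithm generalizes by letting a comparison affect alternatives that it does not mention. This can work against the winner. Take three alternatives with scalar embeddings $x_a=1$, $x_b=0$, $x_c=5$, and scores $\beta x$. Starting from $\beta=0$, a report that $a$ beats $b$ raises $\beta$. The main beneficiary is $c$, and the softmax probability of $a$ falls. Similar drops are observed in language models [7, 8].

Fageot, Blanchard, Bareilles and Hoang [1] asked whether generalization is compatible with monotonicity. They proved that linear Generalized Bradley-Terry (GBT) models protect the winner's score for a family of embeddings tied to diffusion. They also showed that the condition behind this guarantee is fragile: concatenating two one-hot encodings can break it. Bareilles et al. [3] formulated stronger requirements, on score gaps and on probabilities. They established them for the GBT model without features, and considered them unlikely to hold in practice.

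These results suggest that one must choose between a rich model and a guarantee. We therefore ask:

> *Can an arbitrary model class be learned monotonically, and how much accuracy does this cost?*

**Contributions.** We answer this question when scores and comparisons are bounded and the two members of each pair are drawn independently from a known distribution $\mu$. Statistical assumptions are used only for accuracy. Monotonicity holds on every dataset, of any length.

Our first contribution is that full monotonicity is almost free when $\mu$ has bounded skew (Theorem 1). This includes uniform sampling, which is used in the synthetic experiments of [1]. For any finite class, we come within a factor $\log N$ of the unconstrained rate $\log|\mathcal H|/N$, whatever the number of alternatives. The class may be misspecified. For each convex class, we come within a factor $\log^2N$ of its own minimax risk plus $1/N$ (Corollary 1).

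Our second contribution is a black-box reduction for arbitrary $\mu$ (Theorem 2). It turns any bounded learner with distribution-free risk $O(d/N)$ into a fully monotone one with risk $O(\sqrt{d\log N/N})$.

Finally, we show that this loss is necessary for some skewed distributions (Theorem 3). The worst-case number of comparisons needed for error $\varepsilon$ is thus, up to logarithms, $\log|\mathcal H|/\varepsilon$ under bounded skew and $\log|\mathcal H|/\varepsilon^2$ in general.

**Related works.** Monotonicity of likelihood-based scores without features was proved in [2, 4], and extended to special embeddings in [1]. For general linear models, the gap between the two compared alternatives is known to be monotone [3, 5]. This does not protect the winner against third alternatives. Holliday et al. [6] study the axiomatic properties of alignment methods viewed as probabilistic voting rules. Modified losses that mitigate the drop in the winner's probability appear in [8, 9]. Without any monotonicity constraint, the featureless Bradley-Terry model already shows that the rate $\log|\mathcal H|/N$ cannot be improved in general [10].

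Our constructions borrow exponential weights [11], Huber's loss [12], the clipping of a model-based estimate around a direct one [13], and the stability of subsampled averages [15, 16]. Adding a linear term to a Lipschitz map in order to make it monotone is also a known device [14]. Here, however, a fixed bonus per win adds too much noise once alternatives are compared repeatedly. The main new ingredient is a bonus proportional to the *disagreement* between two plausible hypotheses. It dominates the side effects of each comparison, and its cost is no larger than the estimation error.

**Paper structure.** Section 2 sets up the problem. Section 3 defines the algorithms and states the results. Section 4 proves Theorem 1, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Full Monotonicity of Scoring Models

This section recalls the formalism of [1] and specifies the statistical model.

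### 2.1 Notations and operations on datasets

Let $\mathcal A$ be a set of $A$ alternatives, and let $e_a$ denote the basis vectors of $\mathbb R^A$. Comparison values lie in a symmetric set $\mathfrak R$ with $\{-1,1\}\subseteq\mathfrak R\subseteq[-1,1]$. A dataset $\mathbf D$ is a finite list of triples $(a,b,r)$ with $a\ne b$ and $r\in\mathfrak R$.

An *exchange* rewrites an entry $(a,b,r)$ as $(b,a,-r)$, and a *shuffle* reorders the list. A *push of $a$ over $b$* is, up to exchange, one of two operations:

- appending $(a,b,1)$, in which case its size is $\lambda=1$;
- updating an entry $(a,b,r)$ to $(a,b,r+\lambda)$, with size $\lambda\ge0$.

Let $Y_{ab}=-Y_{ba}$ be the sum of the values of all comparisons between $a$ and $b$, oriented from $a$ to $b$. Let $y_a=\sum_bY_{ab}$. A push adds $\lambda$ to $Y_{ab}$, and hence adds $\lambda(e_a-e_b)$ to $y$.

### 2.2 Full monotonicity

**Definition 1.** An algorithm $\mathbf D\mapsto\hat\theta(\mathbf D)\in\mathbb R^A$ is *fully monotone* if it is invariant under exchanges and shuffles, and if, for every dataset, the change $\Delta$ of its output under a push of $a$ over $b$ satisfies
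$$\Delta_b\le\Delta_c\le\Delta_a\qquad\text{for all }c\in\mathcal A.$$

This is the fully-pairwise monotonicity of [3], required globally and for both the winner and the loser.

Fix a probability vector $\mu$ on $\mathcal A$ with positive entries. Write
$$\langle v,z\rangle=\sum_c\mu_cv_cz_c,\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\sum_c\mu_c|v_c|.$$
Let $\bar v=\sum_c\mu_cv_c$ and $\operatorname{Var}_\mu(v)=\|v-\bar v\|^2$. A vector is *centered* if $\bar v=0$. All our algorithms output centered vectors.

**Proposition 1.** *A fully monotone algorithm with centered outputs is monotone in the sense of [1]. Moreover, a push of $a$ over $b$ never worsens the rank of $a$, and never lowers its probability under a softmax policy $\pi_c\propto\mu_ce^{\beta\hat\theta_c}$ with $\beta>0$. The reverse statements hold for $b$.*

*Proof.* No gap $\hat\theta_a-\hat\theta_c$ decreases, which gives the claim on ranks. The other claims follow from $\hat\theta_a=\sum_c\mu_c(\hat\theta_a-\hat\theta_c)$ and $\mu_a/\pi_a=\sum_c\mu_ce^{-\beta(\hat\theta_a-\hat\theta_c)}$. The argument for $b$ is symmetric. ∎

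### 2.3 Generative model and metric

Fix $B\ge1$, an integer $N\ge3$, and a symmetric root law $f$ on $\mathfrak R$ that is not a point mass. The true scores $\theta^\dagger$ lie in $[-B,B]^A$. A *draw* picks $a,b\sim\mu$ independently, and then picks $r$ from the GBT law, proportional to $e^{r(\theta^\dagger_a-\theta^\dagger_b)}f(dr)$. Draws with $a=b$ are discarded. The *risk* of an algorithm on $N$ independent draws is
$$\operatorname{Risk}(\theta^\dagger)=\mathbb E\operatorname{Var}_\mu(\hat\theta-\theta^\dagger).$$

The conditional mean of $r$ is $\varphi(\theta^\dagger_a-\theta^\dagger_b)$, where $\varphi$ is the derivative of the cumulant-generating function of $f$. The function $\varphi$ is odd. Since $\varphi'$ is a variance, $\kappa\le\varphi'\le1$ on $[-2B,2B]$ for some $\kappa>0$.

Outside $[-2B,2B]$, we replace $\varphi$ by its tangent lines at the endpoints. Then $\varphi$ is $C^1$ and $\kappa\le\varphi'\le1$ everywhere. Let $\Phi$ be a primitive of this function. The *Borda map* is
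$$G(\theta)_c=\sum_b\mu_b\,\varphi(\theta_c-\theta_b).$$
It restricts to a bijection of the space of centered vectors (Lemma 1), whose inverse we write $G^{-1}$. Also, $|G(\theta)_c|\le1$ on $[-B,B]^A$. Setting $n_c=2N\mu_c$, we have $\mathbb Ey_c=n_cG(\theta^\dagger)_c$.

## 3 Monotone Learning with Arbitrary Models

In this section, we define the two algorithms and state their guarantees.

### 3.1 Learning under bounded skew

Put $L=\log N$ and $s_c=n_c+L$. Let $s_+=\max_cs_c$ and $s_-=\min_cs_c$.

**Definition 2.** The *skew* of $\mu$ at sample size $N$ is $s_+/s_-$.

The skew is $1$ for the uniform distribution, and is always at most $\max\mu/\min\mu$. It is also at most $3$ whenever $\max\mu\le\log N/N$.

Set
$$K=32\sqrt{s_+L},\qquad \tau=\frac K{s_-},\qquad \alpha=\frac1{16\tau s_+},\qquad \eta=\frac{\kappa^2\alpha}{16\tau},\qquad w_0=\frac8{\kappa^2N}.$$
Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'(t)=\max(-K,\min(t,K))$.

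**Definition 3 (Compensated aggregation).** Let $\mathcal H\subseteq[-B,B]^A$ be finite and nonempty.

1. *(Weights)* Give each $h\in\mathcal H$ a probability $P_h\propto e^{-\eta\mathcal E(h)}$, where
$$\mathcal E(h)=\sum_c\frac1{n_c}\,\psi\big(n_cG(h)_c-y_c\big).$$
2. *(Bonus)* For each pair $\omega=(h,h')\in\mathcal H^2$, define
$$u^\omega_c=\min\Big(|G(h)_c-G(h')_c|,\frac{2K}{n_c}\Big),\qquad w^\omega_{ab}=w_0+\alpha(u^\omega_a+u^\omega_b),$$
$$V^\omega_c=\sum_bw^\omega_{cb}\big(Y_{cb}-n_c\mu_b\,\varphi(h_c-h_b)\big).$$
3. *(Window)* Let $T^\omega_c$ be the projection of $G(h)_c+V^\omega_c$ onto the interval $[y_c/s_c-\tau,\ y_c/s_c+\tau]$.
4. *(Output)* With $P_\omega=P_hP_{h'}$ and $T=\sum_\omega P_\omega T^\omega$, return $\hat\theta=G^{-1}(T-\bar T)$.

A comparison of $a$ and $b$ moves the weights only to the extent that plausible hypotheses disagree on $a$ or $b$. The bonus is proportional to this same disagreement. The window limits the effect that moving the weights can have on any alternative, even on adversarial data.

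**Theorem 1 (Full monotonicity at a near-optimal rate).** *Assume that $\mu$ has skew at most $R$. For every finite nonempty $\mathcal H\subseteq[-B,B]^A$, there is a fully monotone algorithm such that, for all $\theta^\dagger\in[-B,B]^A$,*
$$\operatorname{Risk}(\theta^\dagger)\le C\left(\min_{h\in\mathcal H}\operatorname{Var}_\mu(h-\theta^\dagger)+\frac{\log N\,\log(2|\mathcal H|)}N\right).$$
*The constant $C$ depends only on $f$, $B$ and $R$. If $s_+\le\kappa^2N/16$, compensated aggregation is such an algorithm.*

### 3.2 Examples: embeddings, networks and convex classes

**Corollary 1.** *Assume that $\mu$ has skew at most $R$, and let $\Theta\subseteq[-B,B]^A$. In each case below, some fully monotone algorithm has the stated risk uniformly on $\Theta$, with $C=C(f,B,R)$.*

1. *If $\Theta=\{x^T\beta:\beta\in\mathbb R^D\}\cap[-B,B]^A$ for an arbitrary embedding $x\in\mathbb R^{D\times A}$, the risk is at most $CD\log^2N/N$.*
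2. *If $\Theta$ is the image of $[0,1]^D$ under a map that is $\Lambda$-Lipschitz for the sup norms, with $\Lambda\ge1$, the risk is at most $CD\log N\log(\Lambda N)/N$.*
3. *If $\Theta$ is convex, the risk is at most $C\log^2N\,(\mathfrak M+1/N)$, where $\mathfrak M$ is the minimax risk on $\Theta$ over all algorithms, monotone or not.*

The second case includes neural networks with bounded inputs and weights, Lipschitz activations and a clipped output. The proof is in Appendix C.

### 3.3 Learning under arbitrary distributions

For general $\mu$, we use a GBT estimator whose prior is centered on the prediction of another learner.

**Definition 4 (GBT with a learned prior).** Let $S\subseteq\mathcal A$ be nonempty, let $\sigma>0$, and let $\tilde h(\mathbf D)\in\mathbb R^A$ be a *pilot* estimate. The algorithm returns the centered version of the minimizer of
$$\frac1{2\sigma^2}\sum_{c\in S}(\theta_c-\tilde h_c)^2+N\sum_{a,b}\mu_a\mu_b\,\Phi(\theta_a-\theta_b)-\sum_cy_c\theta_c.\tag{1}$$

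A *binary draw* is a draw whose value $r$ has been replaced by a random sign with mean $r$. For classical Bradley-Terry comparisons, this changes nothing.

**Theorem 2 (Black-box reduction).** *Let $\Theta\subseteq[-B,B]^A$, $\varepsilon\ge0$ and $d\ge1$. Let $\mathrm{Base}$ be a learner with outputs in $[-B,B]^A$. Assume that for all $\theta^\dagger\in\Theta$, all distributions $\nu$ on $\mathcal A$ and all $m\ge0$, its output on $m$ binary draws from $\nu$ satisfies*
$$\mathbb E\operatorname{Var}_\nu(\mathrm{Base}-\theta^\dagger)\le\varepsilon+\frac d{m+1}.$$
*Then for every $\mu$ and $N$, some instance of Definition 4, which uses $\mathrm{Base}$ only as a black box, is fully monotone and satisfies*
$$\sup_{\theta^\dagger\in\Theta}\operatorname{Risk}(\theta^\dagger)\le C\left(\varepsilon+\sqrt{\frac{d\log N}N}\right),\qquad C=C(f,B).$$
*For a finite class $\Theta=\mathcal H$, a suitable base learner exists with $\varepsilon=0$ and $d=C\log(2|\mathcal H|)$.*

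Any bounded learner that has distribution-free risk at most $\varepsilon$ from $m_0\ge1$ binary draws onward meets the assumption, with $d=4B^2m_0$. Hence every class that is learnable in this sense is learnable with full monotonicity.

**Theorem 3 (The square root is necessary).** *There are absolute constants $c_0,C_0>0$ with the following property. Whenever $C_0\log^2N\le d\le N$, there are a set $\mathcal A$, a distribution $\mu$ and a class $\mathcal H\subseteq\{0,1\}^A$ with $\log|\mathcal H|\le d$, on which every fully monotone algorithm satisfies*
$$\max_{\theta^\dagger\in\mathcal H}\operatorname{Risk}(\theta^\dagger)\ge\frac{c_0}{\log N}\sqrt{\frac dN}.$$

Theorems 2 and 3 are proved in Appendices A and B.

## 4 The proof

This section proves Theorem 1. The letter $C$ denotes constants that depend only on $f$, $B$ and $R$.

### 4.1 Preliminaries

Call $J$ an *admissible Laplacian* if $(Jv)_c=\sum_b\mu_b\gamma_{cb}(v_c-v_b)$ for some symmetric weights $\gamma_{cb}\in[\kappa,1]$. Write $\gamma_c=\sum_b\mu_b\gamma_{cb}\in[\kappa,1]$. The differential of $G$ is an admissible Laplacian. By the mean value theorem, we also have $G(\theta)-G(\theta')=J(\theta-\theta')$ for some admissible $J$.

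**Lemma 1.** *For admissible $J$ and centered $v$,*
$$\kappa\|v\|^2\le\langle v,Jv\rangle,\qquad\|Jv\|\le\|v\|,\qquad|\gamma_cv_c-(Jv)_c|\le\|v\|_1\le\frac{\|Jv\|_1}\kappa.$$
*Moreover, $G$ is a $C^1$ diffeomorphism of the space of centered vectors.*

*Proof.* We have $\langle z,Jv\rangle=\frac12\sum_{b,c}\mu_b\mu_c\gamma_{cb}(z_c-z_b)(v_c-v_b)$. So $J$ is self-adjoint, with spectrum in $[\kappa,1]$ on centered vectors. This gives the first two bounds.

The third follows from $\gamma_cv_c-(Jv)_c=\sum_b\mu_b\gamma_{cb}v_b$. For the fourth, take $z=\operatorname{sign}(v)$. All terms of the double sum are then nonnegative, so
$$\|Jv\|_1\ge\langle z,Jv\rangle\ge\kappa\langle z,v\rangle=\kappa\|v\|_1.$$
Finally, on centered vectors, $G$ is the gradient of the strongly convex $C^2$ function $\frac12\sum_{a,b}\mu_a\mu_b\Phi(\theta_a-\theta_b)$. ∎

Put $g=G(\theta^\dagger)$ and $Z_c=y_c-n_cg_c$. Note that $\sum_cZ_c=0$.

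**Lemma 2.** *For every $z\in\mathbb R^A$, we have $\mathbb E(\sum_cz_cZ_c)^2\le\sum_cn_cz_c^2$. If $\max z-\min z\le1$, then also $\mathbb E\exp(\sum_cz_cZ_c)\le\exp(\sum_cn_cz_c^2)$.*

*Proof.* The variable $\sum_cz_cZ_c$ is a sum of $N$ independent copies of $X-\mathbb EX$, where $X=r(z_a-z_b)$ and $\mathbb EX^2\le2\|z\|^2$. When $|X|\le1$, the inequality $e^X\le1+X+X^2$ gives $\mathbb Ee^{X-\mathbb EX}\le e^{\mathbb EX^2}$. ∎

We next dispose of the case $s_+>\kappa^2N/16$, in which every $s_c$ exceeds $\kappa^2N/(16R)$.

- If $L\ge\kappa^2N/(32R)$, the constant output $0$ has risk at most $B^2\le CL/N$.
- Otherwise every $\mu_c\ge\kappa^2/(64R)$, so $A\le C$. Use Definition 4 with a singleton $S$, $\sigma^2=1/N$ and $\tilde h=0$. By Lemmas 5 and 6 in Appendix A, this is fully monotone with risk at most $C/N$.

From now on, $s_+\le\kappa^2N/16$. The parameters then satisfy
$$u_c^\omega\le4\tau,\qquad w^\omega_{ab}\le\frac1{s_+},\qquad n_c\tau\le RK,\qquad\tau\le32R,\qquad1\le\tau^2s_+\le CL.\tag{2}$$
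For the first bound, if $n_c\ge L$ then $2K/n_c\le4K/s_c\le4\tau$. If $n_c<L$ then $s_c\le K$, so $\tau\ge1$, while $u^\omega_c\le2$. The second bound follows because $w_0$ and $8\alpha\tau$ are both at most $1/(2s_+)$. The others follow from $K/s_+\le\tau\le RK/s_+$. In particular, $1/\eta\le CL$.

### 4.2 Differential analysis of a push

**Proposition 2.** *Compensated aggregation is fully monotone.*

*Proof.* The output depends only on $Y$, so it is invariant under exchanges and shuffles. Start from any antisymmetric $Y$, and increase $Y_{ab}=-Y_{ba}$ at unit speed. Along this path, the weights are $C^1$ and each $T^\omega_c$ is continuous and piecewise affine. It therefore suffices to show that the derivative $v$ of $\hat\theta$ satisfies $v_b\le v_c\le v_a$ outside finitely many breakpoints.

Let $U=\sum_\omega P_\omega(u^\omega_a+u^\omega_b)$ be the current average disagreement on the pair.

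*Direct effect.* If $c\notin\{a,b\}$, then $T_c^\omega$ is constant. The slope of $T^\omega_a$ is $w^\omega_{ab}$ or $1/s_a$, and the slope of $T^\omega_b$ is $-w^\omega_{ab}$ or $-1/s_b$. By (2),
$$\sum_\omega P_\omega\dot T^\omega=m_ae_a-m_be_b,\qquad w_0+\alpha U\le m_c\le\frac1{s_c}\quad(c=a,b).$$

*Effect through the weights.* Since $\psi'$ is $1$-Lipschitz and bounded by $K$, we have $|\dot{\mathcal E}(h)-\dot{\mathcal E}(h')|\le u_a^\omega+u_b^\omega$ for $\omega=(h,h')$. Also,
$$\dot P_h=-\eta P_h\sum_{h'}P_{h'}\big(\dot{\mathcal E}(h)-\dot{\mathcal E}(h')\big).$$
Hence $\sum_\omega|\dot P_\omega|\le2\sum_h|\dot P_h|\le2\eta U$. Let $\xi=\sum_\omega\dot P_\omega T^\omega$. Since $\sum_\omega\dot P_\omega=0$, the window gives
$$|\xi_c|=\Big|\sum_\omega\dot P_\omega\big(T^\omega_c-y_c/s_c\big)\Big|\le2\eta\tau U.$$

*Comparison of the two effects.* We have $\dot T=m_ae_a-m_be_b+\xi$. Put $\zeta=1/N+2\eta\tau U$. As $\mu_c/s_c\le1/(2N)$, both $\|\dot T\|_1$ and $\max_c|\xi_c|$ are at most $\zeta$. By the choice of $w_0$ and $\eta$,
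$$\min(m_a,m_b)\ge w_0+\alpha U=\frac{8\zeta}{\kappa^2}.$$
The vector $v$ is centered, and $Jv$ is the centered version of $\dot T$, where $J$ is the differential of $G$ at $\hat\theta$. Thus $\|Jv\|_1\le2\zeta$, and Lemma 1 yields
$$\big|\gamma_cv_c-(m_ae_a-m_be_b)_c\big|\le\frac{2\zeta}\kappa+2\zeta\le\frac{4\zeta}\kappa.$$
Since $\gamma_c\in[\kappa,1]$, we obtain $|v_c|\le4\zeta/\kappa^2$ for $c\notin\{a,b\}$, whereas $v_a\ge4\zeta/\kappa^2$ and $v_b\le-4\zeta/\kappa^2$. ∎

### 4.3 The weights concentrate on accurate hypotheses

Let $\Omega_1$ be the event that $|Z_c|\le K/8$ for all $c$. With $\beta=\sqrt{L/s_+}\le1$, Lemma 2 gives
$$\mathbb E\cosh(\beta Z_c)-1\le e^{\beta^2n_c}-1\le n_ce^L.$$
Moreover, $\cosh(\beta K/8)-1=\cosh(4L)-1\ge e^{4L}/4$. Markov's inequality and $\sum_cn_c=2N$ then give $\mathbb P(\Omega_1^c)\le8/N^2$. On $\Omega_1$, each $g_c$ lies in its window, because
$$|y_c/s_c-g_c|=\frac{|Z_c-Lg_c|}{s_c}\le\tau.\tag{3}$$

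For $h\in\mathcal H$, let $\delta^h=G(h)-g$. Call $c$ *near* for $h$ if $n_c|\delta^h_c|\le K/2$, and *far* otherwise. Define
$$Q_h=\sum_{c\text{ near}}n_c(\delta^h_c)^2+\sum_{c\text{ far}}\frac K2|\delta^h_c|,\qquad M_h=\sum_{c\text{ near}}\delta^h_cZ_c.$$
The number $Q_h$ is deterministic. By Lemma 1,
$$Q_h\le2N\|\delta^h\|^2\le2N\operatorname{Var}_\mu(h-\theta^\dagger).\tag{4}$$

**Lemma 3.** $\ \mathbb E\big[1_{\Omega_1}\sum_hP_hQ_h\big]\le C\big(\min_hQ_h+L\log(2|\mathcal H|)\big)$.

*Proof.* Work on $\Omega_1$. Writing $\delta=\delta^h$, we have
$$\mathcal E(h)-\mathcal E(\theta^\dagger)=\sum_c\int_0^{\delta_c}\psi'(n_ct-Z_c)\,dt.$$
For near $c$, the argument of $\psi'$ stays in $[-K,K]$, so the integral equals $n_c\delta_c^2/2-\delta_cZ_c$. For far $c$, the integral is at most $K|\delta_c|$. It is also at least
$$\int_0^{|\delta_c|}\min(n_ct,K)\,dt-\frac{K|\delta_c|}8\ \ge\ \frac{K|\delta_c|}8,$$
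because the integrand is concave and exceeds $K/2$ at the right endpoint. Therefore
$$\tfrac14Q_h-M_h\le\mathcal E(h)-\mathcal E(\theta^\dagger)\le2Q_h-M_h.$$

Let $h^*$ minimize $Q_h$, and let $\Xi=\max_h(M_h-Q_h/8)_+$. Exponential weights minimize mean energy minus $1/\eta$ times entropy. So $\sum_hP_h\mathcal E(h)\le\mathcal E(h^*)+\eta^{-1}\log|\mathcal H|$. On $\Omega_1$, this gives
$$\tfrac18\sum_hP_hQ_h\le\Xi+2Q_{h^*}+|M_{h^*}|+\eta^{-1}\log|\mathcal H|.$$
Since $|\delta^h_c|\le2$, Lemma 2 gives $\mathbb Ee^{M_h/8-Q_h/64}\le1$. By Jensen's inequality, $\mathbb E\,\Xi\le8\log(1+|\mathcal H|)$. Lemma 2 also gives $\mathbb E|M_{h^*}|\le\sqrt{Q_{h^*}}\le1+Q_{h^*}$. We conclude using $1/\eta\le CL$. ∎

### 4.4 The bonus costs no more than the estimation error

Write $[x]=\min(|x|,\tau)$, coordinatewise for vectors. This map is subadditive.

We use Bousquet's inequality [18] in the following form. Let $X_1,\dots,X_N$ be i.i.d., and let $\Sigma=\sup_F\sum_iF(X_i)$, where $F$ ranges over a countable family of mean-zero functions with $|F|\le b_0$ and variance at most $v_0$. Then, with probability at least $1-e^{-t}$,
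$$\Sigma\le2\,\mathbb E\Sigma+\sqrt{2Nv_0t}+2b_0t.\tag{5}$$

**Lemma 4.** *Let $t=2\log(N|\mathcal H|)$. There is an event $\Omega_2$ of probability at least $1-N^{-2}$ such that, on $\Omega_1\cap\Omega_2$, every $\omega=(h,h')$ satisfies*
$$\|T^\omega-g\|^2\le C\,\frac{Q_h+Q_{h'}+t}N.$$

*Proof.* Fix $\omega$ and drop it from the notation. Put $\delta=\delta^h$ and $W=V-\mathbb EV$. On $\Omega_1$, (3) gives
$$|T^\omega_c-g_c|\le\min(2\tau,|\delta_c+V_c|)\le2\big([\delta_c]+[\mathbb EV_c]+[W_c]\big).$$
We bound the three terms in turn.

*The error of $h$.* By the definition of $Q_h$ and (2),
$$\sum_{c\text{ near}}\mu_c\delta_c^2\le\frac{Q_h}{2N},\qquad\tau\sum_{c\text{ far}}\mu_c|\delta_c|\le\frac{RQ_h}N.$$
Split $\delta$ into its near and far parts. Using $[x]^2\le\min(x^2,\tau|x|)$, and Cauchy-Schwarz on the near part, we obtain
$$\|[\delta]\|^2\le\frac{CQ_h}N,\qquad\big[\|\delta\|_1\big]^2\le\frac{CQ_h}N.\tag{6}$$

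*The bias of the bonus.* Let $v$ be the centered version of $h-\theta^\dagger$. We have $\mathbb EY_{cb}=n_c\mu_b\varphi(\theta^\dagger_c-\theta^\dagger_b)$ and $n_cw_{cb}\le1$. Since $\delta=Jv$ for an admissible $J$, Lemma 1 gives
$$|\mathbb EV_c|\le\sum_b\mu_b|v_c-v_b|\le|v_c|+\|v\|_1\le C\big(|\delta_c|+\|\delta\|_1\big).$$
By (6), $\|[\mathbb EV]\|^2\le CQ_h/N$.

*The noise of the bonus.* The vector $W$ is a sum of $N$ independent copies of $X-\mathbb EX$, where $X=r\,w_{ab}(e_a-e_b)$. By (2), $s_+\alpha^2\le1$ and $s_+w_0^2\le w_0$. Since $N(\mu_a+\mu_b)\le s_+$,
$$\mathbb E\|W\|^2\le s_+\,\mathbb Ew_{ab}^2\le C\big(\|u\|^2+1/N\big).$$
Moreover $u_c\le\min(|\delta^h_c|,2K/n_c)+\min(|\delta^{h'}_c|,2K/n_c)$, which implies $\|u\|^2\le C(Q_h+Q_{h'})/N$.

The weights depend on the data, so we need a bound that holds for all $\omega$ at once. Let $\rho=\sqrt{t/N}$ and
$$\Sigma=\sup\{\langle z,W\rangle:\ \max_c|z_c|\le\tau,\ \|z\|\le\rho\}.$$
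The supremum may be restricted to a countable dense set. For such $z$, we have $|\langle z,X\rangle|\le(|z_a|+|z_b|)/(2N)$. Thus (5) applies with $b_0=2\tau/N$ and $v_0=\rho^2/N^2$. With probability at least $1-e^{-t}$,
$$\Sigma\le2\rho\,\mathbb E\|W\|+C\rho^2.$$
If $\|[W]\|>\rho$, the choice $z=\rho\operatorname{sign}(W)[W]/\|[W]\|$ shows that $\Sigma\ge\rho\|[W]\|$. In either case,
$$\|[W]\|^2\le C\big(\mathbb E\|W\|^2+t/N\big).$$
A union bound over the $|\mathcal H|^2$ pairs defines $\Omega_2$. ∎

**Proof of Theorem 1.** Monotonicity is Proposition 2. By Lemma 1 and convexity,
$$\kappa^2\operatorname{Var}_\mu(\hat\theta-\theta^\dagger)\le\|T-g\|^2\le\sum_\omega P_\omega\|T^\omega-g\|^2.$$
On $\Omega_1\cap\Omega_2$, Lemma 4 bounds the right side by $C(\sum_hP_hQ_h+t)/N$. By Lemma 3 and (4), the contribution of this event to the risk satisfies the claimed bound.

The complement has probability at most $9/N^2$. On it, we use the window. Since $\sum_c|y_c|\le2N$ and $\mu_c/s_c^2\le1/(2N)$, we have $\|T-g\|\le\sqrt{2N}+\tau+1$. The complement therefore contributes at most $C/N$. ∎

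## 5 Conclusion

When pairs are sampled independently from a known distribution, full monotonicity rules out no bounded model class that is learnable distribution-free. Its worst-case cost depends on the sampling. For finite classes, the cost is at most logarithmic under bounded skew, and is a square root in the rate for the worst distributions.

**Limitations.** Our algorithms use $\mu$, $N$, $B$ and the root law, and their outputs need not belong to the model class. Compensated aggregation sums over pairs of hypotheses, so Theorem 1 makes no claim of computational efficiency. The risk bounds do not cover dependent pairs or multiple prompts, and we report no experiments. We do not know whether the logarithms can be removed, or whether the square root persists when only softmax probabilities must be monotone.

## A Proof of Theorem 2

Here $C$ depends only on $f$ and $B$. Write $p=\mu(S)$, and let $\mu_S$ be $\mu$ conditioned on $S$.

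The Hessian of (1) is $\sigma^{-2}I_S+H$. The matrix $I_S$ is the diagonal indicator of $S$, and $H$ is the graph Laplacian with edge weights
$$k_{cc'}=2N\mu_c\mu_{c'}\varphi'(\theta_c-\theta_{c'})>0.$$
The loss is strongly convex, so its minimizer is a $C^1$ function of $(y,\tilde h)$.

**Lemma 5.** *Definition 4 is fully monotone if the pilot is constant. It is also fully monotone if the following conditions hold:*

- *$\sigma^2n_c\le1/8$ and $\mu_c\le p/2$ for all $c\in S$;*
- *the pilot is invariant under exchanges and shuffles, and depends only on comparisons within $S$;*
- *a push of size $\lambda$ changes each coordinate of the pilot by at most $\kappa\sigma^2\lambda/8$.*

*Proof.* Interpolate $(y,\tilde h)$ linearly across a push of $a$ over $b$. The minimizer has derivative
$$\dot\theta=\lambda v+\Pi\dot{\tilde h},\qquad v=(\sigma^{-2}I_S+H)^{-1}(e_a-e_b),\qquad\Pi=(\sigma^{-2}I_S+H)^{-1}\sigma^{-2}I_S.$$
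A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Since $H\mathbf 1=0$, the matrix $\Pi$ is stochastic. The vector $v$ solves
$$\sigma^{-2}1_{c\in S}\,v_c+\sum_{c'}k_{cc'}(v_c-v_{c'})=(e_a-e_b)_c.\tag{7}$$

We start with the maximum principle that underlies [1, 2]. Summing (7) gives $\sum_{c\in S}v_c=0$, so $\max v\ge0$. If the maximum were attained at some $c\ne a$, equation (7) at $c$ would force $v$ to be constant, hence zero, which is impossible. The minimum is treated likewise. So $v_b\le v_c\le v_a$ for all $c$. This settles every case in which the pilot does not move.

It remains to treat $a,b\in S$ under the three conditions. Equation (7) at $a$ and at $b$ gives $v_a\le\sigma^2$ and $v_b\ge-\sigma^2$. For $c\in S$, it then gives
$$|v_c-\sigma^2(e_a-e_b)_c|\le2\sigma^4n_c\le\sigma^2/4.$$
Thus $v_a\ge3\sigma^2/4$, and $v_c\le\sigma^2/4$ on $S\setminus\{a\}$.

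Let $c$ maximize $v$ on $\mathcal A\setminus\{a\}$. If $v_c\le\sigma^2/2$, then $v_a-v_c\ge\sigma^2/4$. Otherwise $c\notin S$, and (7) at $c$ gives
$$\mu_a(v_a-v_c)\ge\kappa\sum_{c'\in S\setminus\{a\}}\mu_{c'}(v_c-v_{c'})\ge\kappa(p-\mu_a)\frac{\sigma^2}4\ge\kappa\mu_a\frac{\sigma^2}4.$$
So $v_a$ exceeds every other coordinate by at least $\kappa\sigma^2/4$. Symmetrically, $v_b$ is below every other coordinate by this margin.

Each coordinate of $\Pi\dot{\tilde h}$ is at most $\kappa\sigma^2\lambda/8$ in absolute value. Hence $\dot\theta_b\le\dot\theta_c\le\dot\theta_a$ for all $c$. Centering preserves these inequalities. ∎

**Lemma 6.** *For any pilot, Definition 4 satisfies*
$$\operatorname{Risk}(\theta^\dagger)\le C\Big(p\,\mathbb E\operatorname{Var}_{\mu_S}(\tilde h-\theta^\dagger)+p\sigma^2+\frac{|\mathcal A\setminus S|+1}N\Big).$$

*Proof.* Put $\epsilon_0^2=p\operatorname{Var}_{\mu_S}(\tilde h-\theta^\dagger)$. Let $\theta^\circ$ equal $\tilde h$ on $S$. Outside $S$, let it equal $\theta^\dagger$ plus the $\mu_S$-mean of $\tilde h-\theta^\dagger$. Then $\operatorname{Var}_\mu(\theta^\circ-\theta^\dagger)\le\epsilon_0^2$.

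Let $\theta$ minimize (1). Set $v=\theta-\theta^\circ$ and $\Upsilon^2=\sigma^{-2}\sum_{c\in S}v_c^2+2N\operatorname{Var}_\mu(v)$. Multiplying the first-order condition by $v$ gives
$$\sigma^{-2}\sum_{c\in S}v_c^2+2N\langle G(\theta)-G(\theta^\circ),v\rangle=\sum_cZ_cv_c+2N\langle g-G(\theta^\circ),v\rangle.$$
By Lemma 1, $\kappa\Upsilon^2\le\sum_cZ_cv_c+\sqrt{2N}\,\epsilon_0\Upsilon$.

With $Z_S=\sum_{c\in S}Z_c$, we have
$$\sum_cZ_cv_c=\sum_{c\in S}Z_cv_c+\sum_{c\notin S}Z_c(v_c-\bar v)-\bar vZ_S.$$
Some $c\in S$ has $p(v_c-\bar v)^2\le\operatorname{Var}_\mu(v)$, so $|\bar v|\le(\sigma+(2Np)^{-1/2})\Upsilon$. By Cauchy-Schwarz, $\sum_cZ_cv_c\le\Gamma\Upsilon$, where
$$\Gamma=\sigma\Big(\sum_{c\in S}Z_c^2\Big)^{1/2}+\Big(\sum_{c\notin S}\frac{Z_c^2}{n_c}\Big)^{1/2}+\big(\sigma+(2Np)^{-1/2}\big)|Z_S|.$$
Therefore $\operatorname{Var}_\mu(\theta-\theta^\dagger)\le C(\epsilon_0^2+\Gamma^2/N)$. Lemma 2 gives $\mathbb E\Gamma^2\le C(Np\sigma^2+|\mathcal A\setminus S|+1)$. ∎

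**The set $S$.** Let $k=\lceil\sqrt{dN/\log N}\rceil\ge2$, and start from $S=\mathcal A$. As long as $|S|\ge2$, $\mu(S)>k/N$, and some $c\in S$ has $\mu_c>\mu(S)/k$, remove such a $c$. Each removal multiplies $\mu(S)$ by at most $e^{-1/k}$. Hence $|\mathcal A\setminus S|\le k\log N+1$ at the end. Set $\sigma^2=k/(16Np)$.

If $|S|=1$ or $p\le k/N$, take $\tilde h=0$. Then $p\operatorname{Var}_{\mu_S}(\theta^\dagger)\le B^2k/N$. Lemmas 5 and 6 give full monotonicity and risk at most $Ck\log N/N$, which suffices.

**The pilot.** In the remaining case, $\sigma^2<1$ and $\mu_c\le p/k$ on $S$. So the first condition of Lemma 5 holds. Let $1/q=\lceil16B/(\kappa\sigma^2)\rceil$.

Keep each comparison within $S$ independently with probability $q$. Replace each retained value $r$ by a random sign with mean $r$. Randomize the order and the orientations, and run $\mathrm{Base}$. Let $\tilde h(\mathbf D)$ be the expected output over all this randomness.

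The second condition of Lemma 5 holds by construction. Across a push of size $\lambda$, the inputs of $\mathrm{Base}$ can be coupled so that they differ with probability at most $q\lambda$. Each coordinate of the pilot thus moves by at most $2Bq\lambda\le\kappa\sigma^2\lambda/8$. The algorithm is fully monotone.

Under the generative model, $\mathrm{Base}$ receives $m\sim\mathrm{Binomial}(N,qp^2)$ binary draws from $\mu_S$, and $\mathbb E[1/(m+1)]\le1/(Nqp^2)$. By Jensen's inequality,
$$p\,\mathbb E\operatorname{Var}_{\mu_S}(\tilde h-\theta^\dagger)\le\varepsilon+\frac d{Nqp}\le\varepsilon+\frac{Cd}k.$$
Lemma 6 now bounds the risk by $C(\varepsilon+d/k+k\log N/N)$, as required.

**A base learner for finite classes.** We recall the standard analysis of least squares. For $h\in\mathcal H$ and a binary draw from $\nu$, put
$$\Delta_h=\varphi(h_a-h_b)-\varphi(\theta^\dagger_a-\theta^\dagger_b),\qquad X_h=\big(r-\varphi(h_a-h_b)\big)^2-\big(r-\varphi(\theta^\dagger_a-\theta^\dagger_b)\big)^2.$$
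Let $\ell_h=\mathbb E\Delta_h^2$. Then $\mathbb EX_h=\ell_h$ and $|X_h|\le\min(4,4|\Delta_h|)$. Hence $\mathbb Ee^{-X_h/32}\le e^{-\ell_h/64}$, and
$$\mathbb E\sum_h\exp\Big(\frac{m\ell_h}{64}-\frac1{32}\sum_{i\le m}X_{h,i}\Big)\le|\mathcal H|.$$
If $\theta^\dagger\in\mathcal H$, the least squares estimate $\hat h$ has $\sum_iX_{\hat h,i}\le0$. Jensen's inequality gives $\mathbb E\ell_{\hat h}\le64\log|\mathcal H|/m$ for $m\ge1$. Finally, $\ell_h\ge2\kappa^2\operatorname{Var}_\nu(h-\theta^\dagger)$, and the risk for $m=0$ is at most $4B^2$. So $d=C\log(2|\mathcal H|)$ works. ∎

## B Proof of Theorem 3

**The instance.** Let $M=4N$ and $D=\lceil16\log M\rceil$. There is a set $\mathcal X$ of $M$ unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $1/2$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this bound with probability at most $e^{-D/8}\le M^{-2}$.

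Let $k=\lfloor d/(C_0\log^2N)\rfloor\ge1$ and $p=\sqrt{k/(8N)}\le1/2$. The alternatives are a hub $o$ of mass $1-p$, and the pairs $(j,x)\in\{1,\dots,k\}\times\mathcal X$, each of mass $p/(kM)$. We call $\{j\}\times\mathcal X$ the $j$-th block.

The class $\mathcal H$ consists of the vectors
$$\theta_o=0,\qquad\theta_{(j,x)}=1\{\beta_j^Tx>t_j\},\qquad\beta_j\in\mathbb R^D,\ t_j\in\{-1,1\}.$$
Halfspaces have VC dimension $D+1$. By Sauer's lemma, $\log|\mathcal H|\le k(D+1)\log(M+1)$, which is at most $d$ if $C_0$ is large enough.

**Two coupled truths.** Draw $\theta$ by taking independent standard Gaussian vectors $\beta_j$ and uniform signs $t_j$. Independently, draw a uniform non-hub alternative $c=(j,z)$. Define $\theta'$ by replacing $(\beta_j,t_j)$ with
$$\big(\beta_j-2(\beta_j^Tz)z,\ -t_j\big).$$
Given $c$, this transformation preserves the law of the parameters. Hence each of $\theta$ and $\theta'$ is independent of $c$.

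Let $E_1$ be the event that $t_j=1$ and $1<\beta_j^Tz\le2$. It has probability at least $1/16$. On $E_1$, we have $\theta_c=1$ and $\theta'_c=0$. For $x\ne z$, the reflection lowers $\beta_j^Tx$ by at most $2$, while the threshold drops by $2$. So $\theta'\ge\theta$ at every alternative other than $c$.

**Two coupled datasets.** Generate $\mathbf D$ from $\theta$ and $\mathbf D'$ from $\theta'$, using the same pairs and the same quantiles for the comparison values. Let $E_2$ be the event that $c$ is never drawn and that every pair meeting block $j$ contains the hub. Given $c$, $\theta$ and $\theta'$, this event fails with probability at most
$$\frac{2Np}{kM}+\frac{2Np^2}k\le\frac12.$$
Thus $\mathbb P(E_1\cap E_2)\ge1/32$.

The GBT law is an exponential family, so it is stochastically increasing in the score difference. On $E_1\cap E_2$, the dataset $\mathbf D$ is therefore obtained from $\mathbf D'$ by pushes of $o$ over other alternatives. Full monotonicity gives
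$$(\hat\theta_o-\hat\theta_c)(\mathbf D)\ge(\hat\theta_o-\hat\theta_c)(\mathbf D').$$
The true values of these two gaps are $-1$ and $0$, respectively. The two estimation errors thus differ by at least $1$, and their squares sum to at least $1/2$. It follows that one of the two squared errors has expectation at least $1/128$.

Finally, every vector $v$ satisfies
$$\operatorname{Var}_\mu(v)\ge\mu_o\sum_{c\ne o}\mu_c(v_o-v_c)^2\ge\frac p2\,\mathbb E_c(v_o-v_c)^2.$$
Since $c$ is independent of $(\theta,\mathbf D)$, and also of $(\theta',\mathbf D')$, some member of $\mathcal H$ has risk at least $p/256$. As $k\ge d/(2C_0\log^2N)$, the theorem follows. ∎

## C Proof of Corollary 1

In each case, we apply Theorem 1 to a net $\mathcal H$ of $\Theta$.

In the first case, $\Theta$ is a sup-norm ball of radius $B$ in a subspace of dimension at most $D$. It has an $N^{-1/2}$-net of size at most $(1+2B\sqrt N)^D$. In the second case, a grid of parameters gives an $N^{-1/2}$-net of size at most $(2\Lambda\sqrt N)^D$.

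For the third case, we use the classical comparison of local and global entropy [17]. Measure distances by $\operatorname{Var}_\mu(\theta-\theta')^{1/2}$, and set $\epsilon^2=8(\mathfrak M+1/N)$. Since $\varphi'\le1$, the Kullback-Leibler divergence between the laws of the data under $\theta$ and $\theta'$ is at most $N\operatorname{Var}_\mu(\theta-\theta')$.

Suppose that a ball of radius $2\epsilon$ centered in $\Theta$ contains $M\ge2$ points of $\Theta$ at mutual distance greater than $\epsilon$. Fano's inequality gives
$$\frac{\epsilon^2}8\ge\mathfrak M\ge\frac{\epsilon^2}4\Big(1-\frac{4N\epsilon^2+\log2}{\log M}\Big).$$
Hence $\log M\le9N\epsilon^2$.

By convexity, a configuration in a larger ball can be shrunk toward its center, so the same bound on $M$ holds at every scale $\epsilon'\ge\epsilon$. Thus, within $\Theta$, each ball of radius $2\epsilon'$ is covered by at most $e^{9N\epsilon^2}$ balls of radius $\epsilon'$. The diameter of $\Theta$ is at most $2B$. Halving the radius at most $C\log N$ times therefore yields an $\epsilon$-net with $\log|\mathcal H|\le CN\epsilon^2\log N$. Theorem 1 gives risk at most $C\epsilon^2\log^2N$. ∎
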